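\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\ua}{\underline{\alpha}}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Liu, Noroozi,
and Zamani on symbolic models for infinite networks of control systems. The
theorem concerns networks with linear gains, uniformly bounded local
constants, and finitely many strongly connected components. It states that if
the gain operator of each component has spectral radius less than one, then
local quantization parameters can be designed for any overall precision. The
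original proof quotes a small-gain result to obtain a decay vector for each
component, and then rescales these vectors recursively. We replace both stages
by one formula: the precision of a subsystem is the overall precision divided
by the weight of the heaviest walk that starts there. The resulting parameters
obey all the rules of the original design algorithm. A ladder network
illustrates the construction.
\end{abstract}

\title[Quantization Parameters for Infinite Networks]{Quantization Parameters
for Symbolic Models of Infinite Networks: A Heaviest-Walk Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite one on which
controllers can be synthesized automatically \cite{Tabuada}. For a large
network, a single grid on the whole state space is too expensive, so each
subsystem is quantized separately. The local errors then interact, because the
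output error of one subsystem is an input error for its neighbors. The grids
must be chosen so that every subsystem can absorb the errors it receives
together with its own rounding error.

Liu, Noroozi, and Zamani \cite{LNZ} solved this problem for countably infinite
networks of incrementally stable subsystems with linear gains. Their main
result, \cite[Theorem~13]{LNZ}, assumes uniform bounds on the local constants,
finitely many strongly connected components (SCCs), and a spectral radius
condition on each SCC. It provides quantization parameters for any prescribed
precision. The proof has two stages. A result of Mironchenko, Kawan, and
Gl\"uck \cite{MKG} first supplies a vector of strict decay for each SCC. An
algorithm then visits the SCCs from the bottom upward, and scales each vector
to fit the tolerances already fixed downstream.

In this paper, we prove the same theorem by defining all local precisions at
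once, as
\[
\varpi_j=\frac{\text{desired overall precision}}
{\text{supremum of the weights of the walks starting at } j}.
\]
The denominators are bounded because a walk can change SCC only a bounded
number of times. They satisfy the required inequality along each edge because
an edge followed by a walk is a walk. No small-gain theorem is invoked, there
is no recursion over the SCCs, and one inequality covers the edges inside the
SCCs and the edges between them. The proof also gives a uniform positive lower
bound on the local precisions, which is needed to compose the local models.

\textbf{Related Works.} The recursion over SCCs was used for finite networks
by Pola, Pepe, and Di~Benedetto \cite{PPD} and by Liu and Zamani \cite{LZ}.
The passage from a spectral radius condition to a vector of strict decay is
\cite[Proposition~7.17]{MKG}. Kawan \cite[Theorem~5.2]{Kawan} gives another
proof, for homogeneous subadditive operators. These results concern the first
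stage of the argument in \cite{LNZ} and leave the second in place.

The supremum over walks is a classical device. It is the Kleene star of max
algebra or, after taking logarithms, a shortest-path potential
\cite{Bellman}. It is used in small-gain theory for finite networks in
\cite{KJ,Ruffer}, and for infinite networks in \cite{DMSW} and
\cite[Appendix~B]{MKG}. Scalings obtained by inverting combinations of rows of
a Kleene star appear in \cite{SSB}. Our contribution is to apply this device
once to the whole graph, in the direction of the signal flow, and to observe
that it then does the work of both stages in \cite{LNZ}.

\section{Preliminaries}

\emph{Notation:} We write $\N$ for the positive integers, $|\cdot|$ for the
maximum norm, and $\Kinf$ for the class of increasing homeomorphisms of
$[0,\infty)$. Inequalities between vectors are componentwise. The setting below
is that of \cite[Section~4]{LNZ}, whose numbering we take from the arXiv
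version.

\subsection{Infinite networks}

The network consists of subsystems $\Sigma_i$, $i\in\N$, with dynamics
$x_i^+=f_i(x_i,u_i,w_i)$ and outputs $h_i(x_i)$. The internal input $w_i$
collects outputs of the subsystems indexed by a finite set
$\n_i\subset\N\setminus\{i\}$. The sets $\m_j=\{i: j\in\n_i\}$ are finite as
well. Each $\Sigma_i$ has an incremental Lyapunov function $\V_i$ satisfying
\begin{align*}
\ua_i\,|h_i(x)-h_i(x')|&\le \V_i(x,x')\le \V_i(x,x'')+\hat\gamma_i(|x'-x''|),\\
\V_i(f_i(x,u,w),f_i(x',u',w'))&\le\kappa_i\V_i(x,x')+\rho_{w_i}|w-w'|
+\rho_{u_i}(|u-u'|),
\end{align*}
with constants $\kappa_i\in(0,1)$ and $\rho_{w_i},\ua_i>0$, and functions
$\rho_{u_i},\hat\gamma_i\in\Kinf$. Only these constants and functions enter
the results below.

\begin{assumption}\label{ass}
There are positive constants $\overline\kappa<1$, $\overline\rho_w$, and $\ua$
such that $\kappa_i\le\overline\kappa$, $\rho_{w_i}\le\overline\rho_w$, and
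$\ua_i\ge\ua$ for every $i\in\N$.
\end{assumption}

This is \cite[Assumption~11]{LNZ}. The inequality $\overline\kappa<1$ is
implicit there, since the assumption is used to conclude that the gain
operators are well defined. It cannot be dropped (cf.\ Section~\ref{sec:case}).

A design assigns to each $\Sigma_i$ a local precision $\varpi_i$, a tolerance
$\vartheta_i$ for errors in $w_i$, and quantization parameters $\eta_i^x$,
$\eta_i^u$, and $\phi_i=(\phi_{ij})_{j\in\n_i}$ for the state, the external
input, and the internal input. For all $i\in\N$ and $j\in\n_i$, these must
satisfy
\begin{align}
\ua_j^{-1}\varpi_j+\phi_{ij}&\le\vartheta_i,\label{eq:comp}\\
\rho_{w_i}\vartheta_i+\rho_{u_i}(\eta_i^u)+\hat\gamma_i(\eta_i^x)
&\le(1-\kappa_i)\varpi_i.\label{eq:local}
\end{align}
These are inequalities (14) and (19) of \cite{LNZ}. The first says that
$\Sigma_i$ receives no more error than it tolerates. The second says that one
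step of contraction pays for all the errors committed in that step.

\subsection{Strongly connected components and gains}

Let $G$ be the directed graph on $\N$ with an edge $j\to i$ whenever
$j\in\n_i$. A \emph{walk} is a finite sequence of vertices, each joined to the
next by an edge. Repetitions are allowed, and a single vertex is a walk with no
edges. As in \cite{LNZ}, we assume throughout that $G$ has finitely many SCCs,
with infinite vertex sets $I_1,\dots,I_{\bar N}$. An SCC is a \emph{bottom} SCC
if no edge leaves it.

The \emph{gain} of an edge $j\to i$, whether or not it lies inside an SCC, is
\[
\gamma_{ij}=(1-\kappa_i)^{-1}\rho_{w_i}\,\ua_j^{-1}.
\]
The gain operator of $I_k$ is
$\Gamma_k(\sigma)=(\max_{j\in\n_i\cap I_k}\gamma_{ij}\sigma_j)_{i\in I_k}$.
Let $a_{k,n}$ be the supremum of the products of gains along the walks in $I_k$
with $n$ edges. The small-gain condition is
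\begin{equation}\label{eq:sgc}
r(\Gamma_k):=\lim_{n\to\infty}a_{k,n}^{1/n}<1,\qquad k=1,\dots,\bar N.
\end{equation}

\subsection{Design rules}

The theorem in \cite{LNZ} also asserts that the parameters can be produced by
Algorithm~1 of that paper. Given an overall precision $\varpi>0$, this
algorithm makes a sequence of choices subject to \eqref{eq:local} and the
following rules.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item For each $k$, one has $(\varpi_i)_{i\in I_k}=r_k\sigma_k$. Here $r_k>0$,
and the input vector $\sigma_k$ is bounded, has a positive infimum, and
satisfies $\Gamma_k(\sigma_k)\le\lambda_k\sigma_k$ for some
$\lambda_k\in(0,1)$. If $I_k$ is a bottom SCC, then
$\sup_{i\in I_k}\varpi_i=\varpi$.
\item For $i\in I_k$, with all maxima taken over $j\in\n_i\cap I_k$,
\[
\max\phi_{ij}+\max\ua_j^{-1}\varpi_j<\frac{(1-\kappa_i)\varpi_i}{\rho_{w_i}},
\qquad
\vartheta_i=\max\,(\ua_j^{-1}\varpi_j+\phi_{ij}).
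\]
\item For every edge $j\to i$ between different SCCs, one has
$\phi_{ij}<\vartheta_i$ and $\varpi_j\le\ua_j(\vartheta_i-\phi_{ij})$.
\end{enumerate}
Rule (D1) comes from the input and lines 5 and 9 of the algorithm, (D2) from
line~9, and (D3) from lines 7 and~9. Line~9 prints $\kappa_i$ where the proof
in \cite{LNZ} has $1-\kappa_i$, and we follow that proof. Any family satisfying
\eqref{eq:local} and (D1)--(D3) is an output of the algorithm, obtained by
selecting the corresponding member of the family at each choice.

\section{Compositionality Result}

We now state and prove \cite[Theorem~13]{LNZ}, with positivity of the
parameters and uniformity of the precisions made explicit.

\begin{theorem}\label{thm:main}
Let the network have finitely many SCCs, and let Assumption~\ref{ass} and
condition \eqref{eq:sgc} hold. For every $\varpi>0$, there are positive
parameters $\varpi_i,\vartheta_i,\eta_i^x,\eta_i^u,\phi_{ij}$ that satisfy
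\eqref{eq:comp}, \eqref{eq:local}, and the rules \textup{(D1)--(D3)}. Moreover,
$0<\inf_i\varpi_i\le\sup_i\varpi_i\le\varpi$.
\end{theorem}

\begin{proof}
Fix $\lambda\in(0,1)$ larger than every $r(\Gamma_k)$. Give the edge $j\to i$
the weight $\gamma_{ij}/\lambda$. The weight $g(p)$ of a walk $p$ is the
product of its edge weights, the empty product being $1$. Define
\begin{equation}\label{eq:def}
s_j=\sup\{g(p): p\text{ starts at }j\},\qquad \varpi_j=\varpi/s_j .
\end{equation}

\emph{The bounds.} The edge weights are bounded by Assumption~\ref{ass}. By the
choice of $\lambda$, there is an $n_0$ such that every walk inside an SCC with
at least $n_0$ edges has weight less than $1$. Hence some constant $C\ge1$
bounds the weight of every edge and of every walk inside an SCC. A walk never
returns to an SCC that it has left, so it consists of at most $\bar N$ walks
inside SCCs, joined by at most $\bar N-1$ edges. Therefore
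$1\le s_j\le C^{2\bar N-1}$, which gives the asserted bounds on the $\varpi_j$.

\emph{The inequalities.} A walk $p$ from $j$ to $i$ can be continued by any
walk starting at $i$, so
\begin{equation}\label{eq:concat}
s_j\ge g(p)\,s_i .
\end{equation}
When $p$ is a single edge, this reads
\begin{equation}\label{eq:edge}
\gamma_{ij}\varpi_j\le\lambda\varpi_i\qquad\text{for all } j\in\n_i.
\end{equation}
Put $b_i=(1-\kappa_i)\varpi_i$ and $\varepsilon=(1-\lambda)/3$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
\vartheta_i=(\lambda+\varepsilon)\,b_i/\rho_{w_i},\qquad
\eta_i^u=\rho_{u_i}^{-1}(\varepsilon b_i),\qquad
\eta_i^x=\hat\gamma_i^{-1}(\varepsilon b_i),\\
\phi_{ij}=\vartheta_i-\max_{l\in\n_i\cap I_k}\ua_l^{-1}\varpi_l
\qquad\text{for } j\in\n_i\cap I_k,\quad k=1,\dots,\bar N.
\end{gathered}
\end{equation}
Then \eqref{eq:comp} holds by the definition of $\phi_{ij}$, and
\eqref{eq:local} holds because $\lambda+3\varepsilon=1$. By \eqref{eq:edge},
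$\ua_l^{-1}\varpi_l\le\lambda b_i/\rho_{w_i}$ for all $l\in\n_i$. Thus
$\phi_{ij}\ge\varepsilon b_i/\rho_{w_i}$, and all the parameters are positive.

\emph{The rules.} Rule (D3) follows from \eqref{eq:comp}. In (D2), $\phi_{ij}$
does not depend on $j$. So the sum of the two maxima and the maximum of the
sums both equal $\vartheta_i$, which is less than $b_i/\rho_{w_i}$. For (D1),
take $\sigma_k=(\varpi_i)_{i\in I_k}$, $r_k=1$, and $\lambda_k=\lambda$, and
use \eqref{eq:edge}. Finally, let $I_k$ be a bottom SCC, let $j\in I_k$, and
put $m=\inf_{i\in I_k}s_i\ge1$. Every walk $p$ starting at $j$ ends in $I_k$,
so $s_j\ge g(p)\,m$ by \eqref{eq:concat}. Taking the supremum over $p$ gives
$s_j\ge s_jm$. Hence $m=1$, that is, $\sup_{i\in I_k}\varpi_i=\varpi$.
\end{proof}

The following remarks keep the hypotheses of Theorem~\ref{thm:main}. None of
them is needed for its proof.

\begin{remark}
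Inequalities \eqref{eq:comp} and \eqref{eq:local} remain true when $\eta_i^x$,
$\eta_i^u$, and $\phi_{ij}$ are decreased. Upper bounds on the grid sizes, such
as those imposed by the sizes of the state and input sets, can therefore be met
without changing $\varpi_i$ or $\vartheta_i$. \hfill$\diamond$
\end{remark}

\begin{remark}
For the chosen $\lambda$, formula \eqref{eq:def} gives the largest local
precisions that satisfy \eqref{eq:edge} and do not exceed $\varpi$. Indeed, let
$(\varpi_i')$ be any such family. Iterating \eqref{eq:edge} along a walk $p$
from $j$ to $i$ gives $g(p)\varpi_j'\le\varpi_i'\le\varpi$, and so
$\varpi_j'\le\varpi/s_j$. \hfill$\diamond$
\end{remark}

\begin{remark}
The numbers $s_j$ can be computed locally. Choose $\mu$ with
$\max_k r(\Gamma_k)<\mu<\lambda$. The first part of the proof, applied with
$\mu$, gives a constant $K$ such that $g(p)\le K(\mu/\lambda)^n$ for every walk
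with $n$ edges. So there is an $n_1$ such that walks with more than $n_1$ edges
have weight less than $1$ and do not affect \eqref{eq:def}. The Bellman--Ford
iteration
\[
s_j^{(0)}=1,\qquad
s_j^{(n+1)}=\max\bigl(\{1\}\cup\{\gamma_{ij}s_i^{(n)}/\lambda: i\in\m_j\}\bigr)
\]
maximizes over the walks with at most $n$ edges in its first $n$ rounds. It
thus reaches $s_j$ after $n_1$ rounds, for all $j$ simultaneously.
\hfill$\diamond$
\end{remark}

\begin{remark}
The conclusion also holds if the input vectors $\sigma_k$ in (D1) are
prescribed. Normalize each to have supremum $1$, and let $c>0$ be a lower bound
for all their entries. Put $\lambda=\max_k\lambda_k$, $L=\sup\gamma_{ij}$, and
$\delta=\min\{1,\lambda c/L\}$. Let $d(k)$ be the number of other SCCs
reachable from $I_k$, and replace \eqref{eq:def} by
$(\varpi_i)_{i\in I_k}=\varpi\delta^{d(k)}\sigma_k$. Then (D1) holds,
$c\,\delta^{\bar N}\varpi\le\varpi_i\le\varpi$, and \eqref{eq:edge} holds
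inside each SCC. An edge from $j\in I_l$ to $i\in I_k$ with $l\ne k$ has
$d(l)\ge d(k)+1$, so
\[
\gamma_{ij}\varpi_j\le L\varpi\delta^{d(k)+1}\le\lambda c\,\varpi\delta^{d(k)}
\le\lambda\varpi_i .
\]
Thus \eqref{eq:edge} holds on every edge, and \eqref{eq:par} completes the
design as before. \hfill$\diamond$
\end{remark}

\section{Case Study}\label{sec:case}

Consider a ladder with an upper row $1,2,\dots$ and a lower row $1',2',\dots$.
Consecutive vertices of a row are joined in both directions, and there is a
rung $n\to n'$ for every $n$. The two rows are the SCCs, and the lower row is
the bottom one. Let $\kappa_i=1/2$ and $\rho_{u_i}=\hat\gamma_i=\mathrm{id}$
everywhere. Let $(\rho_{w_i},\ua_i)$ be $(1/8,1)$ on the upper row and $(1,8)$
on the lower row. These data arise from the scalar subsystems
$x_i^+=x_i/2+\rho_{w_i}\bar w_i+u_i$ with $h_i(x_i)=x_i/\ua_i$ and
$\V_i(x,x')=|x-x'|$, where $\bar w_i$ is the mean of the entries of $w_i$.

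The gains are $1/4$ along the rows and $2$ on the rungs. With $\lambda=1/2$,
the corresponding weights are $1/2$ and $4$. The heaviest walk from $n$ is its
rung, and the heaviest walk from $n'$ has no edges. Formulas \eqref{eq:def} and
\eqref{eq:par} give the following design.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $s_i$ & $\varpi_i$ & $\vartheta_i$ & $\eta_i^x=\eta_i^u$
 & $\phi_{ij}$ (row) & $\phi_{ij}$ (rung)\\
\midrule
upper row & $4$ & $\varpi/4$ & $2\varpi/3$ & $\varpi/48$ & $5\varpi/12$ & --\\
lower row & $1$ & $\varpi$ & $\varpi/3$ & $\varpi/12$ & $5\varpi/24$
 & $\varpi/12$\\
\bottomrule
\end{tabular}
\end{center}

The example also clarifies two points in the statement of the theorem. First,
it asserts that a successful run of the algorithm exists, and not that every
run succeeds. After treating the lower row as above, the algorithm may instead
choose $\phi_{n'n}=(1-2^{-n})\varpi/3<\vartheta_{n'}$. Rule (D3) then requires
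$\varpi_n\le2^{-n}\varpi/3$ for all $n$, which contradicts (D1).

Second, the bound $\overline\kappa<1$ is needed. Change the lower row so that
$\kappa_{n'}=1-8^{-n}$ and $\ua_{n'}=8^{n+2}$. The gains along that row are at
most $1/8$, so \eqref{eq:sgc} still holds, but the $n$-th rung now has gain
$8^n$. For nonnegative parameters, \eqref{eq:comp} and \eqref{eq:local} imply
$\gamma_{ij}\varpi_j\le\varpi_i$ on every edge. Along the walk
$1\to2\to\dots\to n\to n'$, this gives
$4^{1-n}8^n\varpi_1\le\varpi_{n'}\le\varpi$ for all $n$. Hence $\varpi_1=0$,
and no positive design exists.

\section{Conclusion}

We reproved the main theorem of \cite{LNZ}, for networks with linear gains,
uniformly bounded local constants, and finitely many SCCs that each satisfy the
spectral radius condition. One supremum over walks replaces both the quoted
small-gain result and the recursion over the SCCs. It gives the local
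precisions explicitly, and each of them depends only on a neighborhood of
bounded radius in the interconnection graph.

\begin{thebibliography}{11}

\bibitem{Tabuada}
P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic
Approach}. Springer, 2009.

\bibitem{LNZ}
S.~Liu, N.~Noroozi, and M.~Zamani, ``Symbolic models for infinite networks of
control systems: A compositional approach,'' arXiv:2102.03327, 2021.

\bibitem{MKG}
A.~Mironchenko, C.~Kawan, and J.~Gl\"uck, ``Nonlinear small-gain theorems for
input-to-state stability of infinite interconnections,'' arXiv:2007.05705,
2020.

\bibitem{PPD}
G.~Pola, P.~Pepe, and M.~D. Di~Benedetto, ``Compositional symbolic models for
networks of incrementally stable control systems,'' arXiv:1404.0048, 2014.

\bibitem{LZ}
S.~Liu and M.~Zamani, ``Compositional synthesis of opacity-preserving finite
abstractions for interconnected systems,'' arXiv:2004.00131, 2020.

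\bibitem{Kawan}
C.~Kawan, ``The small-gain condition for infinite networks modeled on
$\ell^\infty$-spaces,'' arXiv:2503.03925, 2025.

\bibitem{Bellman}
R.~Bellman, ``On a routing problem,'' \emph{Quarterly of Applied Mathematics},
vol.~16, pp.~87--90, 1958.

\bibitem{KJ}
I.~Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general
non-linear control systems,'' \emph{IMA Journal of Mathematical Control and
Information}, vol.~28, pp.~309--344, 2011.

\bibitem{Ruffer}
B.~S. R\"uffer, ``Nonlinear left and right eigenvectors for max-preserving
maps,'' arXiv:1609.06217, 2016.

\bibitem{DMSW}
S.~Dashkovskiy, A.~Mironchenko, J.~Schmid, and F.~Wirth, ``Stability of
infinitely many interconnected systems,'' in \emph{11th IFAC Symposium on
Nonlinear Control Systems}, 2019.

\bibitem{SSB}
S.~Sergeev, H.~Schneider, and P.~Butkovi\v{c}, ``On visualisation scaling,
subeigenvectors and Kleene stars in max algebra,'' arXiv:0808.1992, 2008.

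\end{thebibliography}

\end{document}
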